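# FALSE DRIFT IN BOUNDED MULTI-PATCH RECONSTRUCTION: EXACT EXPONENTS AND THE SHAPE OF HOLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normal Fréchet Drift (NFD) is meant to vanish for generators that stay on a reference manifold. Its estimator replaces the manifold by flat patches, each with radius $\lambda$ times a $K$-nearest-neighbor distance. Holes between the patches make on-manifold outputs look displaced. We determine the size of this *false drift*. With $N$ references on an $m$-dimensional manifold, it equals $N^{-2/m}e^{-(c+o(1))K}$, up to a curvature term. The *hole exponent* $c=c_m(\lambda)$ depends on neither the manifold nor the sampling density. All holes disappear at the sharp threshold $K=(\log N)/c$. We compute $c$ for every $\lambda\in(0,1]$ in every dimension other than two, and in dimension two outside an interval around $\lambda=1/2$. The cheapest hole is round for every $\lambda$ if and only if $m\ge3$. On curves and surfaces, halving the radius breaks this symmetry.

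## 1 INTRODUCTION

Anonymous (2027) measure post-training departure by the expected squared distance to a pretrained reference manifold. Their *bounded Multi-Patch* (MP) estimator fits a plane to the $K$ neighbors of each anchor. It keeps a disk of radius $\lambda h$ in that plane, where $h$ is the distance to the farthest neighbor and $\lambda\in\{1/4,1/2,3/4,1\}$.

Truncation protects against false zeros, but it creates the opposite error. An output on the manifold may fall between the disks, and tangential drift is then scored as normal drift. This happens even when every reference is an anchor, because a cluster of references shrinks its own disks. The source's error bound has a coverage term for this effect, but does not determine its size. We ask: *at a given radius factor, how many neighbors does MP need before it stops reporting drift that is not there?*

Our contributions are:

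1. **A universal exponent.** One variational constant governs both the average false drift and a sharp threshold for uniform accuracy (Thm. 2).
2. **Its value in all dimensions $m\ge3$.** For every $\lambda\le1$, the optimal hole is a ball and the exponent solves an explicit scalar equation (Thm. 3).
3. **Symmetry breaking in dimensions one and two.** The same formula is false at $\lambda=1/2$. For curves, we solve the asymmetric phase exactly.

## 2 RELATED WORK

**Nearest-neighbor coverage.** The closest work is Balister et al. (2005), on unshrunk disks in a planar square. They prove non-coverage for $K\le0.7209\log N$ and coverage for $K\ge0.9967\log N$. The idea of an empty disk surrounded by excess points is theirs, and their lower constant is the case $(m,\lambda)=(2,1)$ of Eq. 2. Our reduction to cell counts follows the tiling method of Balister et al. (2009). The subject here is the dependence on $m$ and $\lambda$, which requires comparing holes of all shapes.

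**Generative-model evaluation.** Improved precision is the probability of landing in a union of nearest-neighbor balls (Kynkäänniemi et al., 2019). Naeem et al. (2020) observe that its expectation has no simple expression even for identical distributions. We obtain the exponential rate at which it approaches one.

**Manifold reconstruction.** Local linear patches with a sufficiently large deterministic bandwidth attain Hausdorff error $(\log N/N)^{2/m}$ (Aamari & Levrard, 2019), which is the minimax order (Kim & Zhou, 2015). We identify when the data-dependent radii of MP attain it.

## 3 THE HOLE EXPONENT

Let $\mathcal M\subset\mathbb R^d$ be a compact $m$-dimensional $C^2$ submanifold without boundary. The *bank* consists of $N$ independent draws from a law $P_0$ with continuous positive density $p$ on $\mathcal M$. Let $h(a)$ be the radius of the smallest closed ball about $a$ containing $K$ bank points.

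MP chooses $M$ anchors $a_i$ by farthest-point sampling. The columns of $U_i$ are the top $m$ centered principal directions of the $K$ bank points nearest to $a_i$. For fixed $\lambda\in(0,1]$,

$$\widehat{\mathcal M}=\bigcup_{i\le M}\{a_i+U_iz:|z|\le\lambda h(a_i)\},\qquad \mathsf D(P;A)=\mathbb E_{Z\sim P}\,d_A^2(Z).$$

A distribution $Q$ on $\mathcal M$ has ideal NFD zero, so we call $\mathsf D(Q;\widehat{\mathcal M})$ its false drift. Write $R=1/\lambda$ and $r=(K/N)^{1/m}$.

### 3.1 DEFINITION AND INTERPRETATION

Normalize volume on $\mathbb R^m$ so that the unit ball has volume one. A *profile* is a locally integrable function $f\ge0$, and $f(V)=\int_Vf$. Its cost is

$$I(f)=\int_{\mathbb R^m}(f\log f-f+1).$$

**Definition 1** (Hole exponent). A profile is *admissible* if $f(B(a,R|a|))\ge1$ for every $a$ in the support of the measure $f\,dy$. The hole exponent $c_m(\lambda)$ is the infimum of $I$ over admissible profiles.

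Here $f$ is the local density of references relative to its typical value, and unit mass represents $K$ points. Admissibility says that every reference finds its neighbors before its patch passes the origin.

**Round holes.** Let $\alpha$ be the angle between a fixed and a uniformly random direction in $\mathbb R^m$. Put

$$\kappa=\Big(\cos\alpha+\sqrt{R^2-\sin^2\alpha}\Big)^m,\qquad w(s)=\Pr(\kappa>s),\qquad \beta=\int_1^\infty w(s)\,ds. \tag{1}$$

Define $t=t_m(\lambda)>0$ as the unique solution of

$$\int_1^\infty\big(e^{tw(s)}-1\big)\,ds=1. \tag{2}$$

The *round profile* is $e^{tw(|y|^m/v_0)}\mathbf 1\{|y|^m>v_0\}$, where $1/v_0=\int_1^\infty we^{tw}$.

**Proposition 1** (Elementary bounds). *The round profile is admissible and has cost $t$. Moreover, $R^m-1\le\beta\le R^m$ and*

$$\log(1+1/\beta)\le c_m(\lambda)\le t_m(\lambda)\le1/\beta.$$

### 3.2 ERROR ANALYSIS OF MP

**Theorem 2** (False drift). *Suppose $N,K\to\infty$, $K=O(\log N)$ and $MK/N\to\infty$. Write $c=c_m(\lambda)$.*

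*(i) For each $\varepsilon>0$ there is $C$ such that, for large $N$ and every nonrandom distribution $Q$ on $\mathcal M$,*

$$r^2e^{-(c+\varepsilon)K}\le\mathbb E\,\mathsf D(Q;\widehat{\mathcal M})\le r^2e^{-(c-\varepsilon)K}+Cr^4.$$

*(ii) Suppose $K/\log N\to\gamma>0$. There is $C$ such that, with probability tending to one,*

$$d_H(\mathcal M,\widehat{\mathcal M})\le Cr^2\quad\text{if }\gamma c>1,\qquad\quad \max_{x\in\mathcal M}d_{\widehat{\mathcal M}}(x)\ge r/C\quad\text{if }\gamma c<1.$$

*Both lower bounds remain true for any choice of anchors from the bank, any planes, and any quality gate that reduces radii.*

### 3.3 EXACT VALUE OF THE EXPONENT

**Theorem 3** (Shape and cost of the optimal hole).

*(i) If $m\ge3$, then $c_m(\lambda)=t_m(\lambda)$ for every $\lambda\in(0,1]$, and the round profile is the unique minimizer.*

*(ii) If $m=2$, the same holds for $\lambda\in(0,4/9]\cup[3/4,1]$. However, $c_2(1/2)<t_2(1/2)$.*

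*(iii) If $m=1$, then*

$$c_1(\lambda)=\min\left\{t_1(\lambda),\ \log\left[\frac{1+\lambda}{\lambda}\left(\sqrt{\frac{1+\lambda}{1-\lambda}}-1\right)\right]\right\},$$

*where the second entry is $+\infty$ at $\lambda=1$. In particular, $c_1(1/2)=\log(3\sqrt3-3)<\log(9/4)=t_1(1/2)$.*

**Why dimension three is critical.** At $\lambda=1/2$, the neighbor ball of a point on the rim of a round hole touches the opposite rim. Shifting the hole by $\epsilon$ pushes a volume of order $\epsilon^{(m+1)/2}$ outside that ball, which lowers the cost. Heuristically, this gain competes with a quadratic loss, and it dominates when $m<3$. The proof of (i) has to exclude all deformations, including large ones. Apps. B and C contain the proofs.

## 4 CONSEQUENCES FOR NFD EVALUATION

**Fixed neighborhoods keep the nearest-neighbor order.** In Thm. 2, $K$ may grow arbitrarily slowly. Thus, for $M=N$ and large fixed $K$, false drift has order $N^{-2/m}$, as it does for nearest-neighbor distance. Patches improve its constant to $e^{-(c+o(1))K}$.

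**Base calibration can miss holes.** Let $m\ge3$ and $2/(mc)<\gamma<1/c$. The expected held-out Base residual is then $O(r^4)$. Nevertheless, with high probability some distribution on $\mathcal M$, depending on the bank, receives a score of order at least $r^2$. Once $\gamma>1/c$, the square root of NFD is accurate to $O(r^2)$ for all output distributions simultaneously.

**Small radii are expensive.** Prop. 1 places $1/c$ between $\beta$ and $\beta+1/2$, so the required neighborhood size grows like $\lambda^{-m}$. For $m=3$, Eq. 2 gives the thresholds $0.759\log N$ at $\lambda=1$ and $7.23\log N$ at $\lambda=1/2$, to three digits.

**Precision.** For identical real and generated distributions, Lemmas 6 and 7 give $\mathbb E[1-\text{precision}]=e^{-(c_m(1)+o(1))K}$.

## 5 DISCUSSION AND CONCLUSION

The coverage error of bounded MP is controlled by one constant, which is explicit in every dimension except two. For surfaces with $4/9<\lambda<3/4$, Thm. 2 applies but we have not determined its constant exactly.

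The results are asymptotic and assume noiseless references and the correct patch dimension. The upper bounds concern MP without its quality gate. They do not quantify the error in the source's image experiments, which use 64 fit references per prompt.

## A NOTATION AND GEOMETRIC PRELIMINARIES

**Polar coordinates.** Represent $y\in\mathbb R^m$ by $(u,s)=(y/|y|,|y|^m)$. Volume is $du\,ds$, where $du$ is uniform probability on the sphere. Expectations of functions of directions refer to this measure.

Let $\kappa(u,\theta)$ be given by Eq. 1, with $\alpha$ the angle between $u$ and $\theta$. For $a=(\theta,s_a)$, solving a quadratic gives

$$B(a,R|a|)=\{(u,s):s\le s_a\kappa(u,\theta)\}. \tag{3}$$

These balls increase along each ray. Admissibility therefore only needs checking at the first support point of each ray.

For a unit vector $a$, Eq. 3 also shows that

$$\beta=\mathbb E(\kappa-1)_+=\operatorname{vol}\big(B(a,R)\setminus B(0,1)\big).$$

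Hence $R^m-1\le\beta\le R^m$. Since $B(0,1)$ is convex and contains $a$, the ratio $\beta/R^m$ is nondecreasing in $R$.

**Profiles of bounded cost.** Jensen's inequality gives two facts about the family $\{f:I(f)\le t+2\}$. First, $f(V)\to0$ uniformly as $\operatorname{vol}V\to0$. Second, there is $L_0$ such that every member gives mass at least one to every ball of radius $L_0$.

Dilating a profile by a factor $\rho$ multiplies its masses and its cost by $\rho^m$.

## B FROM HOLES TO RECONSTRUCTION ERROR

### B.1 PROOF OF PROPOSITION 1

Let $v$ be a measurable function on the sphere, bounded above and away from zero. Let $\nu$ be a finite measure on the sphere, with mass $|\nu|$. Define

$$H=\{s<v(u)\},\qquad B_\theta=\{s\le v(\theta)\kappa(u,\theta)\},$$

$$\Lambda(y)=\nu\{\theta:y\in B_\theta\},\qquad F(v,\nu)=\int_{H^c}(e^\Lambda-1).$$

Call $\nu$ a *certificate* for $v$ if $F(v,\nu)\le\mathbb Ev$. This property is unchanged when $v$ is multiplied by a constant.

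**Lemma 4** (Duality). *Every admissible $f$ of finite cost has an associated $v$ such that, for all $\nu$,*

$$I(f)\ge|\nu|+\mathbb Ev-F(v,\nu).$$

*Proof.* Let $v(\theta)$ be the least $s_a$ for which the ball in Eq. 3 has $f$-mass one. This function is lower semicontinuous. Finite cost bounds it above, and local integrability bounds it away from zero.

Admissibility forces $f=0$ almost everywhere on $H$, which contributes $\mathbb Ev$ to the cost. On $H^c$, use

$$f\log f-f+1\ge f\Lambda-(e^\Lambda-1), \tag{4}$$

together with $\int f\Lambda=\int f(B_\theta)\,\nu(d\theta)=|\nu|$. ∎

*Proof of Prop. 1.* Under the round profile, the ball of each rim point has mass $v_0\int_1^\infty we^{tw}=1$. The cost is

$$v_0+v_0\int_1^\infty\big(twe^{tw}-e^{tw}+1\big)=t.$$

Eq. 2 gives $t\beta\le1$. For the lower bound, let $\nu$ be a point mass at $\theta$, and let $v(\theta)$ approach $\inf v$. Then

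$$F(v,\nu)\le(e^{|\nu|}-1)\,\mathbb E\big(v(\theta)\kappa-\inf v\big)_+\longrightarrow(e^{|\nu|}-1)\beta\inf v. \tag{5}$$

So every $v$ has certificates of every mass below $\log(1+1/\beta)$. ∎

### B.2 LOCAL ESTIMATES

Call $f$ *$\eta$-admissible* if $f(B(a,R|a|+\eta))\ge1$ on its support. Let $c(\eta)$ be the infimal cost of such profiles.

**Lemma 5** (Slack). *We have $c(\eta)\to c$ as $\eta\downarrow0$. For each $\varepsilon\in(0,1)$, there are $\eta>0$ and a $(-\eta)$-admissible profile of cost at most $c+\varepsilon$.*

*Proof.* Take nearly optimal $\eta_n$-admissible profiles $f_n$, with $\eta_n\downarrow0$. By uniform integrability, a subsequence converges weakly in $L^1_{\rm loc}$ to some $f$. Convexity gives $I(f)\le\liminf I(f_n)$. Each support point of $f$ is a limit of support points of $f_n$, and the masses of the corresponding balls converge. Thus $f$ is admissible, which proves the first claim.

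For the second, dilate a nearly optimal profile slightly, so that all its constraint balls have mass at least $\rho^m>1$. When $|a|\le L_0+1$, reducing the radius by a small $\eta$ loses at most $\rho^m-1$. For larger $|a|$, the reduced radius still exceeds $L_0$. ∎

For $x\in\mathcal M$, put

$$g(x)=\min_{a\in\text{bank}}\big(|x-a|-\lambda h(a)\big).$$

Every patch lies in a ball $B(a,\lambda h(a))$, so $d_{\widehat{\mathcal M}}\ge g$. The next two lemmas hold for large $N$, uniformly in $x$.

**Lemma 6** (Probability of a hole). *For $\varepsilon\in(0,1)$ and $L>0$, there is $\eta>0$ with the following properties.*

*(a) $\Pr(g(x)\ge-\eta r)\le e^{-(c-\varepsilon)K}$.*

*(b) There is an event $E_x$, determined by the points within $O(r)$ of $x$, on which every bank point $a\in B(x,Lr)$ satisfies $|x-a|-\lambda h(a)\ge\eta r$. Its probability is at least $e^{-(c+\varepsilon)K}$, both for the bank and for a Poisson process of intensity $NP_0$.*

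*Proof.* Define $r_x\asymp r$ by $Np(x)\omega_mr_x^m=K$, where $\omega_m$ is the Lebesgue volume of the unit ball. Project a neighborhood of $x$ onto $T_x\mathcal M$, with origin $x$, and divide by $r_x$. Over any fixed cube $W$, this map changes rescaled distances by $o(1)$ and carries $NP_0$ to $K(1+o(1))\,dy$. Choose $W$ to contain all bounded balls used below.

Partition $W$ into cubes $V_j$ of diameter $\sigma$. For counts $n=(n_j)$, let $f_n=n_j/(K\operatorname{vol}V_j)$ on $V_j$ and $f_n=1$ outside $W$. For each fixed $A$, Stirling's formula gives, in both sampling models,

$$\Pr(\text{counts}=n)=\exp\{-KI(f_n)+o(K)\} \tag{6}$$

uniformly over $\sum n_j\le AK$. There are $e^{o(K)}$ such vectors. For large $A$, the remaining vectors have total probability at most $e^{-(c+1)K}$.

(a) Suppose $g(x)\ge-\sigma r_x$. Then $h(a)\le R|a-x|+R\sigma r_x$ for every bank point. Every support point $a'$ of $f_n$ with $|a'|\le L_0$ is within $\sigma$ of a rescaled bank point. Consequently,

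$$f_n\big(B(a',R|a'|+(2R+3)\sigma)\big)\ge1.$$

The same holds for $|a'|>L_0$ unless $I(f_n)>t+2$. In either case $I(f_n)\ge c((2R+3)\sigma)$. Take $\sigma$ small, apply Lemma 5, and sum Eq. 6.

(b) Take a $(-\eta_0)$-admissible $f$ of cost at most $c+\varepsilon/2$. Let $E_x$ be the event that $n_j=\lceil Kf(V_j)\rceil$ for all $j$. Jensen's inequality gives $I(f_n)\le I(f)+o(1)$, so Eq. 6 gives the probability bound.

On $E_x$, each rescaled bank point $a$ coming from $B(x,Lr)$ is within $\sigma$ of a support point $a'$ of $f$. The cubes meeting $B(a',R|a'|-\eta_0)$ contain at least $K$ points. In the original units,

$$h(a)\le R|a-x|-\big(\eta_0-(R+3)\sigma\big)r_x.$$

Choose $(R+3)\sigma<\eta_0/2$. ∎

**Lemma 7** (Regular neighborhoods). *For each $A>0$ there are $L,C$ such that the following hold with probability at least $1-e^{-AK}$.*

*(a) Every bank point outside $B(x,Lr)$ has $h(a)\le|a-x|/2$.*

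*(b) We have $h(x)\le Lr$. Every bank point in $B(x,2Lr)$ has $h(a)\le3Lr$, and its PCA projector is within $Cr$ of the projector $P_T$ onto $T_x\mathcal M$.*

*Proof.* Balls centered on $\mathcal M$ with radius $\ell\le\operatorname{diam}\mathcal M$ have $P_0$-mass comparable to $\ell^m$. For large $L$, a Chernoff bound shows that a bank point at distance $\ell\ge Lr$ violates (a) with conditional probability at most $e^{-N\ell^m/C}$. Summing over dyadic shells gives $Ce^{-KL^m/C}$, with $C$ independent of $L$. The same estimate bounds $\Pr(h(x)>Lr)$. Since $h$ is 1-Lipschitz, the radius bounds follow.

Consider slabs of half-width $\vartheta r$, perpendicular to unit vectors in $T_x\mathcal M$ and intersected with $\mathcal M\cap B(x,5Lr)$. Each is contained in one of $O_\vartheta(1)$ fixed slabs of twice that width. These have expected counts at most $C_L\vartheta K$. Such a slab contains $K/2$ points with probability at most $(2eC_L\vartheta)^{K/2}$. For small $\vartheta$, none does, outside an event of probability $e^{-(A+1)K}$.

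Each neighborhood covariance $S$ in (b) then satisfies $P_TSP_T\succeq(\vartheta^2r^2/2)P_T$. Normal coordinates are $O(r^2)$, so $\|S-P_TSP_T\|=O(r^3)$. The Davis–Kahan (1970) theorem bounds the change in the leading spectral projector by a constant times the perturbation divided by the eigengap. This ratio is $O(r)$. ∎

### B.3 PROOF OF THEOREM 2

Call $x$ *regular* when the conclusions of Lemma 7 hold. Take $A>2c+2$, and also $A\gamma>1$ in part (ii). We may assume $\eta\le\min(1,L/2)$.

**Upper bounds.** Let $\delta_M$ be the covering radius of the anchors within the bank. Farthest-point anchors are $\delta_M$-separated, so $\delta_M\le CM^{-1/m}=o(r)$.

Suppose $x$ is regular and $g(x)<-\eta r$. The bank point attaining $g(x)$ lies in $B(x,Lr)$. Let $a_i$ be its nearest anchor. Since $h$ is 1-Lipschitz, every $x'\in\mathcal M\cap B(x,\eta r/2)$ satisfies $|x'-a_i|\le\lambda h(a_i)$. Its projection onto the fitted plane therefore lies in the patch, and

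$$d_{\widehat{\mathcal M}}(x')\le|(\mathrm{Id}-U_iU_i^\top)(x'-a_i)|\le Cr^2. \tag{7}$$

In all cases, $d_{\widehat{\mathcal M}}(x)$ is at most $\delta_M$ plus the distance from $x$ to the bank. This quantity has fourth moment $O(r^4)$, and it is $O(r)$ when $x$ is regular. Lemma 6(a) and Cauchy–Schwarz give

$$\mathbb E\,d^2_{\widehat{\mathcal M}}(x)\le Cr^4+Cr^2e^{-(c-\varepsilon)K}+Cr^2e^{-AK/2}.$$

Integrate against $Q$ and adjust $\varepsilon$.

If $\gamma c>1$, take an $\eta r/2$-net of $\mathcal M$ with $O(N/K)$ points. With probability tending to one, all its points are regular and have $g<-\eta r$. Eq. 7 then holds throughout $\mathcal M$. Every patch also has radius $O(r)$ and tangent error $O(r)$, so it lies within $O(r^2)$ of $\mathcal M$.

**Lower bounds.** If $E_x$ occurs and $x$ is regular, then $g(x)\ge\eta r$. This has probability at least $e^{-(c+\varepsilon)K}-e^{-AK}$, which proves (i) after adjusting $\varepsilon$.

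If $\gamma c<1$, choose at least $N/(CK)$ points whose events $E_x$ depend on disjoint regions. In the Poisson model these events are independent. None occurs with probability at most $\exp(-N^{\varepsilon'})$, for some $\varepsilon'>0$. Conditioning on exactly $N$ points multiplies this bound by $O(\sqrt N)$. All the chosen points are regular with probability tending to one, which proves (ii).

Both lower bounds use only $d_{\widehat{\mathcal M}}\ge g$, so they hold for the modified reconstructions as well. ∎

## C PROOF OF THEOREM 3

### C.1 A CRITERION FOR ROUNDNESS

The certificate below weights each direction by $1/v$. This turns the comparison between two directions into a function of their ratio, which can be symmetrized. Write $\tau_0=tw(1)$.

**Lemma 8** (Roundness). *Let $m\ge2$. Suppose that, for some $G\ge2$,*

- *(C1) $(e^t-1)\beta\le G$;*
- *(C2) $G\tau_0\le1$;*
- *(C3) $\Omega(s):=\big(e^{Gtw(1/s)}-e^{Gtw(s)}\big)/G\le\frac12(s^{3/2}-1)$ for all $s\ge1$.*

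*Then $c_m(\lambda)=t$, and the round profile is the unique minimizer.*

*Proof.* For each $v$ we find a certificate of mass $t$, with $F<\mathbb Ev$ unless $v$ is almost everywhere constant.

If $\inf v<\mathbb Ev/G$, Eq. 5 and (C1) provide it. Otherwise, rescale so that $\mathbb E(1/v)=1$. Then $\mathbb Ev\ge1$ and $1/v\le G$. Put

$$\nu(d\theta)=\frac{t\,d\theta}{v(\theta)},\qquad \xi=\frac1v-1,\qquad \Sigma=\mathbb Ev-1=\mathbb E\Big(v+\frac1v-2\Big)=\mathbb E[v\xi^2].$$

We have $\mathbb E\xi=0$, $\xi\le G-1$ and $\mathbb E\xi^2\le G\Sigma$. The goal is $F\le1+\Sigma$.

**Ordering by angle.** Let $C(u,\theta)$ be the spherical cap centered at $u$ with $\theta$ on its boundary. Angles from $u$ have no atoms under $\nu$. Thus, for any measurable set $A$ of directions,

$$e^{\nu(A)}-1=\int_Ae^{\nu(A\cap C(u,\theta))}\,\nu(d\theta)\le\int_Ae^{\nu(C(u,\theta))}\,\nu(d\theta). \tag{8}$$

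For independent uniform $u,\theta$, let $\tau$ be $t$ times the uniform measure of this cap. It is uniform on $[0,t]$. Given $\tau$, the pair $(u,\theta)$ is exchangeable with uniform marginals; write $\mathbb E_\tau$ for this conditional expectation. Also, $\kappa$ is a nonincreasing function of $\tau$. It exceeds one for $\tau<\tau_0$, and Eq. 2 becomes

$$\int_0^{\tau_0}(\kappa-1)e^\tau\,d\tau=1. \tag{9}$$

Let $\bar\xi_u$ be the average of $\xi$ over the cap of measure $\tau/t$ about $u$, and put $X_u=e^{\tau\bar\xi_u}$. Apply Eq. 8 to $A=\{\theta:v(\theta)\kappa\ge s\}$ and integrate over $s\ge v(u)$. This gives

$$F\le\int_0^te^\tau\,\mathbb E_\tau\Big[\Big(\kappa-\frac{v(u)}{v(\theta)}\Big)_+X_u\Big]\,d\tau. \tag{10}$$

The cap averages satisfy $\mathbb E\bar\xi=0$, $\bar\xi\le G-1$ and $\mathbb E\bar\xi^2\le G\Sigma$. With $D(\tau)=\frac G2\tau^2e^{(G-1)\tau}$, Taylor's theorem and the mean value theorem give

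$$\mathbb EX_u\le1+D(\tau)\Sigma,\qquad \tfrac12\mathbb E_\tau\big(\sqrt{X_u}-\sqrt{X_\theta}\big)^2\le D(\tau)\Sigma. \tag{11}$$

**Symmetrization.** Let $\rho\le1$ be the smaller of $v(u),v(\theta)$ divided by the larger. Let $X$ be the factor at the direction with smaller $v$, and let $X'$ be the other factor. With $k=\min(\kappa,1/\kappa)$,

$$\begin{aligned}(\kappa-\rho)_+X+(\kappa-1/\rho)_+X'\le{}&(\kappa-1)_+(X+X')+(k-\rho)_+X\\&+\mathbf 1_{\{\kappa>1\}}\big(\sqrt X-\sqrt{X'}\big)^2.\end{aligned}$$

For $\kappa\le1$, this is an equality. For $\kappa>1$, put $\rho'=\max(\rho,1/\kappa)$. The left side minus the first two terms on the right equals $X+X'-\rho'X-X'/\rho'$. The arithmetic–geometric mean inequality bounds this by the last term.

Combining this inequality with Eqs. 9–11 yields

$$F\le1+\Sigma\int_0^{\tau_0}\kappa De^\tau\,d\tau+\frac12\int_0^te^{G\tau}\,\mathbb E_\tau(k-\rho)_+\,d\tau. \tag{12}$$

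**The first remainder.** Eq. 9 gives $\int_0^{\tau_0}\kappa e^\tau d\tau=e^{\tau_0}$. Since $\kappa$ decreases and $D$ increases, Chebyshev's integral inequality gives

$$\int_0^{\tau_0}\kappa De^\tau d\tau\le e^{\tau_0}\,\frac{\int_0^{\tau_0}De^\tau d\tau}{\int_0^{\tau_0}e^\tau d\tau}\le\frac{e-2}{2G^2(1-e^{-1/G})}<0.23.$$

The middle expression increases with $\tau_0$, so (C2) lets us evaluate it at $1/G$. The resulting bound decreases in $G\ge2$.

**The second remainder.** Put $\mu=\min(v,1/v)$, so that $\rho\ge\mu(u)\mu(\theta)$. For $a,b\ge0$, we have $(1-ab)_+\le(1-a)_++(1-b)_+$. Therefore

$$\tfrac12\mathbb E_\tau(k-\rho)_+\le\mathbb E\big[\sqrt k(\sqrt k-\mu)_+\big].$$

The measure $e^{G\tau}d\tau$ gives mass $\Omega(s)$ to $\{1/k\le s\}$. For fixed $\mu$, the integrand decreases to zero as a function of $s=1/k$. Integration by parts and (C3) give

$$\int_0^te^{G\tau}\sqrt k(\sqrt k-\mu)_+\,d\tau\le\frac34\int_1^{\mu^{-2}}(s^{-1/2}-\mu)\,ds=\frac34\Big(\mu+\frac1\mu-2\Big).$$

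The expectation of the last expression is $\frac34\Sigma$. Hence Eq. 12 gives $F\le1+0.98\,\Sigma$.

Lemma 4 now yields $I(f)\ge t$. Equality forces $\Sigma=0$, so $v$ is constant. Equality in Eq. 4 forces $f=e^\Lambda$ outside $H$. Finally, $f(B_\theta)=1$ identifies the constant as $v_0$. ∎

### C.2 DIMENSIONS THREE AND HIGHER

We verify Lemma 8 with $G=5/2$.

At $R=1$, the quantity $1-\beta$ is twice the probability that the first coordinate of a uniform point in the unit ball exceeds $1/2$. This coordinate has density proportional to $(1-z^2)^{(m-1)/2}$, so the probability decreases with $m$. For $m=3$, we have $1-\beta=5/16$. By App. A and Prop. 1,

$$t\le1/\beta\le\tfrac{16}{11}R^{-m}.$$

Thus $(e^t-1)\beta\le(e^t-1)/t<5/2$, which proves (C1).

Next, $w(1)=\Pr(\cos\alpha>1-R^2/2)\le R^m/4$. For $m=3$, this follows because $\cos\alpha$ is uniform. For $R^2\le2$, the probability decreases with $m$. In the remaining cases $R^m\ge4$. Hence $\tau_0\le4/11$, which proves (C2).

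The density of $\cos\alpha$ is $b_m(1-z^2)^{(m-3)/2}$, where $b_3=1/2$, $b_4=2/\pi$ and $b_{m+2}=b_m\,m/(m-1)$. By induction, $b_m\le m/6$. With $\varphi=\kappa^{1/m}>0$,

$$\cos\alpha=\frac12\Big(\varphi-\frac{R^2-1}{\varphi}\Big),\qquad \frac{d\cos\alpha}{d\log\kappa}=\frac1{2m}\Big(\varphi+\frac{R^2-1}{\varphi}\Big).$$

Put $x=\max(\kappa,1/\kappa)^{1/3}$. These formulas give

$$t\kappa|w'(\kappa)|\le tR^2x/12\le\tfrac4{33}x.$$

Integrating from $\kappa=1$, and also using $w\le1$, gives $tw(\kappa)\le\frac4{11}\min(x,4)$. Since $e^{x-1}\le x^3$ on $[1,4]$,

$$t\kappa|w'(\kappa)|\,e^{Gtw(\kappa)}\le\tfrac{4e}{33}x^4\le\tfrac38\max(\kappa,1/\kappa)^{3/2}.$$

Integrating against $d\kappa/\kappa$ over $[1/s,s]$ proves (C3), and hence Thm. 3(i). ∎

### C.3 ROUND HOLES ON SURFACES

Let $m=2$ and $G=2$.

**Small radii: $R\ge9/4$.** Here $\kappa\ge25/16$ and $t\le1/(R^2-1)<1/4$. Conditions (C1) and (C2) follow. We have $\Omega(s)=0$ for $s\le25/16$. For larger $s$,

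$$\Omega(s)\le\tfrac12(e^{1/2}-1)<\tfrac12\big(\tfrac{125}{64}-1\big),$$

which proves (C3).

**Large radii: $1\le R\le4/3$.** At $R=1$, we have $\beta=1/3+\sqrt3/(2\pi)>0.608$, and Eq. 2 reduces to

$$e^{t/3}\Big(1+\frac{\sqrt3\,t}{2\pi}\Big)=2+\frac{t^2}{\pi^2}.$$

Its root is $1.387\ldots$. Since $w$ increases with $R$, we have $t<1.39$ throughout this range.

Also $w=0$ beyond $6$, so Jensen's inequality on $[1,6]$ gives $t\beta\le5\log(6/5)<0.912$. Consequently,

$$t\le\frac3{2R^2},\qquad (e^t-1)\beta\le0.912\,\frac{e^{1.39}-1}{1.39}<2.$$

This proves (C1).

Let $W(z)=\pi^{-1}\arccos(1-z/2)$ on $[0,4]$, extended by one beyond $4$. Eq. 1 gives $w(1)=W(R^2)$ and $w(x^{-2})\le W(R^2x)$ for $x\ge1$. We have $W(1)=1/3$ and $W'\le1/(\pi\sqrt3)$ on $[1,3]$. Thus $w(1)\le R^2/3$ and $\tau_0\le1/2$, which proves (C2).

For (C3), split $\Omega$ at $\kappa=1$. We bound each part by $(s^{3/2}-1)/4$, using $2e<\pi\sqrt3$.

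For $1\le\kappa\le3$,

$$t|w'(\kappa)|=\frac{t\,\big(1+(R^2-1)/\kappa\big)}{2\pi\sqrt{4R^2-(\kappa-R^2-1)^2}}\le\frac{\sqrt3}{4\pi}<\frac3{8e}.$$

The part above one is therefore at most $\frac38(s-1)$ for $s\le3$. For $s\ge3$, it is at most $(e-1)/2$. Both bounds suffice.

For the part below one, put $x=\sqrt s$ and $\Delta=2t\big(w(x^{-2})-w(1)\big)$. This part is at most $\frac e2(e^\Delta-1)$. It suffices to prove

$$\Delta\le\ell(x):=\log\Big(1+\frac{x^3-1}{2e}\Big),\qquad\text{where}\quad \ell'(x)=\frac{3x^2}{x^3+2e-1}.$$

- On $[1,5/3]$, we have $R^2x<3$. Hence $\Delta\le\frac3{2e}(x-1)$, while $\ell'\ge\frac3{2e}$.
- On $[5/3,11/3]$, use $W(z)-W(z_0)\le(z-z_0)/4$ for $z\ge z_0\in[1,2]$. This follows from the derivative bound and the convexity of $W$ on $[2,4]$. Thus $\Delta\le\frac34(x-1)$, while $\ell(5/3)>1/2$ and $\ell'\ge3/4$.
- For $x\ge11/3$, we have $\Delta\le3(1-1/3)=2\le\ell(x)$.

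This proves the first assertion of Thm. 3(ii). ∎

### C.4 SYMMETRY BREAKING ON SURFACES

Let $m=R=2$, so that $t\le1/3$. Identify directions with angles. Measure $s$ in units of $v_0$, which divides masses and costs by $v_0$.

Put $f_0(s)=e^{tw(s)}$ for all $s\ge0$, including the hole, where it equals $e^t$. The function $\kappa(\alpha)$ decreases from $9$ to $1$ and has nondegenerate extrema. Thus $\kappa-1\asymp(\pi-\alpha)^2$, and $f_0$ is $1/2$-Hölder and smooth except at $1$ and $9$.

Let $\Phi(b)=\mathbb E\int_0^{b\kappa}f_0$. The round constraint says $\Phi(1)-e^t=1/v_0$. We have $\Phi'(b)=\mathbb E[\kappa f_0(b\kappa)]$, so Eq. 9 gives $\Phi'(1)=e^t/t$. Dominated convergence gives $\Phi'(b)-\Phi'(1)=o(|b-1|^{1/2})$. Hence

$$\Phi(b)=\Phi(1)+\frac{e^t}t(b-1)+o(|b-1|^{3/2}).$$

**The perturbed hole.** For small $\epsilon>0$, put $b_1(\theta)=1+\epsilon\cos\theta$ and

$$S(\theta)=\mathbb E_u\big(b_1(u)-b_1(\theta)\kappa(u,\theta)\big)_+,\qquad Z=\mathbb E_u\int_0^{b_1(u)}(t-\log f_0)\,ds.$$

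Both are $O(\epsilon^{3/2})$. Moreover, $\mathbb ES\ge\epsilon^{3/2}/C$. Indeed, when $\cos\theta\le-1/2$, the integrand defining $S$ is at least $\epsilon/2$ on an arc of length comparable to $\sqrt\epsilon$ about $\theta+\pi$.

Define $\delta$ by

$$\delta(\theta)=t\big(\mathbb E\delta+Z+S(\theta)\big),\qquad \mathbb E\delta=\frac{t(Z+\mathbb ES)}{1-t}.$$

Set $b=b_1-\delta$ and $H=\{s<b(u)\}$. Replacing $b_1$ by $b$ changes $S$ and $Z$ by $O(\epsilon^2)$.

Choose a smooth $\chi\ge0$, supported in $(2,8)$, with $\mathbb E[\cos\alpha\int_0^\kappa\chi]=e^t/t$. This is possible because $\kappa$ increases with $\cos\alpha$. Define

$$f(u,s)=\big(f_0(s)-\epsilon\chi(s)\cos u\big)\mathbf 1_{H^c}.$$

**Constraints.** Let $B_\theta$ be the ball of the rim point $(\theta,b(\theta))$. Then

$$f_0(H)=e^t(1-\mathbb E\delta-Z)+O(\epsilon^2),\qquad f_0(H\setminus B_\theta)=e^tS(\theta)+O(\epsilon^2).$$

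The $\chi$ term cancels the term of order $\epsilon$ in $\Phi(b(\theta))$. Uniformly in $\theta$,

$$f(B_\theta)=\frac1{v_0}+e^t\Big(-\frac{\delta(\theta)}t+\mathbb E\delta+Z+S(\theta)\Big)+o(\epsilon^{3/2})=\frac1{v_0}+o(\epsilon^{3/2}).$$

**Cost.** The $\chi$ term contributes $O(\epsilon^2)$, because $\mathbb E\cos u=0$. Emptying $H$ adds to the cost of $f_0$ the amount

$$\int_Hf_0(1-\log f_0)=e^t(1-t)(1-\mathbb E\delta)+te^tZ+O(\epsilon^2).$$

Relative to the round profile, the total change is therefore $-te^t\,\mathbb ES+O(\epsilon^2)$. A dilation by $1+o(\epsilon^{3/2})$ restores admissibility and preserves this strict decrease. Thus $c_2(1/2)<t_2(1/2)$. ∎

### C.5 CURVES

Let $m=1$ and $\rho=R-1$. By reflection, the hole in Lemma 4 is $(-b,a)$ with $a\le b$. The two rim balls are $[-\rho a,(R+1)a]$ and $[-(R+1)b,\rho b]$. Volume is half of length, so a certificate requires $2F\le a+b$.

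**Nearly centered holes.** Suppose $b/a\le\max(\rho,1/\rho)$, which always holds when $R=1$. Give each direction weight $t/2$, and write $x=e^{t/2}$.

If $\rho\le1$, then $2F=R(x-1)(a+b)$. If $\rho\ge1$, the lengths covered twice outside the hole total at most $(\rho b-a)+(\rho a-b)$. This gives

$$2F\le\big[(\rho-1)(x^2-1)+2(x-1)\big](a+b).$$

In each case Eq. 2 says that the coefficient of $a+b$ is one.

**Displaced holes.** Otherwise, $\rho b\ge a$ and $\rho a\le b$. Put

$$X=\sqrt{\frac{R+1}{R-1}},\qquad Y=R+1-\sqrt{R^2-1}>1,$$

so that $XY=(R+1)(X-1)$. Give the right and left directions weights $\log X$ and $\log Y$. Then

$$2F\le(X-1)Ra+(Y-1)Rb+X(Y-1)(\rho b-a)=a+b. \tag{13}$$

Thus $c_1(\lambda)\ge\min\{t,\log(XY)\}$.

**Attainment.** For $1<R\le2$, we have $e^t=(1+1/R)^2$. In this range, $e^t\le XY$ is equivalent to $R^3\le R^2+R+1$. So the round profile attains the lower bound whenever $R\le5/3$.

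For $R\ge5/3$, choose $b/a=(R+1)X/(\rho X+RY)$. Since $\rho X\ge Y$ in this range, $a\le\rho b\le(R+1)a$. Define

$$f=\begin{cases}Y&\text{on }(-(R+1)b,-b),\\0&\text{on }(-b,a),\\XY&\text{on }(a,\rho b),\\X&\text{on }(\rho b,(R+1)a),\\1&\text{elsewhere.}\end{cases}$$

The intervals with values $X$ and $Y$ have equal mass. Scale so that each, together with the interval of value $XY$, has mass one. Then $f$ is admissible and $\int f\log f=\log X+\log Y$. The identity in Eq. 13 gives $\int(f-1)=0$. Hence $I(f)=\log(XY)$, which proves Thm. 3(iii). ∎
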